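# SUZUKI'S LEMMA IN NORMED SPACES: EXACT CONDITIONS ON THE WEIGHTS AND SHARP RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki's lemma is a standard source of asymptotic regularity for hybrid iterative algorithms. For every nonzero real normed space $X$, we determine exactly the weight sequences in $(0,1)$ for which the lemma holds, both for errors tending to zero and for summable errors. In the second case there are only two possible answers, and a geometric constant $\omega(X)\in[0,1]$ decides between them. For a constant weight $\beta$, zero errors and sequences of diameter at most one, the worst residual after $n$ steps is $(\omega(X)+o(1))\frac{\log(1/\beta)}{(1-\beta)\log n}$. A Banach space has $\omega(X)=1$ if and only if it is not superreflexive. As an application, we find the exact worst case, over all normed spaces, of the Krasnoselskii–Mann iteration for directionally nonexpansive mappings. The $O(1/\sqrt n)$ rate of Baillon and Bruck fails for this class, even in $\ell_\infty^3$ and with a Lipschitz constant arbitrarily close to one.

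**Keywords.** Suzuki's lemma; Asymptotic regularity; Krasnoselskii–Mann iteration; Directionally nonexpansive mapping; Superreflexive space.

**2020 Mathematics Subject Classification.** 47J26, 47H09, 46B20.

## 1. Introduction

Let $X\neq\{0\}$ be a real normed space, let $\{\beta_m\}_{m\ge0}\subset(0,1)$ be a sequence of weights, and put $\lambda_m=1-\beta_m$. For a convex set $C\subseteq X$ and a mapping $T:C\to C$, the Krasnoselskii–Mann iteration is
$$x_{m+1}=\beta_mx_m+\lambda_mTx_m. \tag{1.1}$$
Many proofs of asymptotic regularity for (1.1) and its hybrid variants compare only consecutive iterates. We call a pair of bounded sequences $\{x_m\},\{y_m\}$ in $X$ an *orbit with errors* $\varepsilon_m\ge0$ if
$$x_{m+1}=\beta_mx_m+\lambda_my_m,\qquad \|y_{m+1}-y_m\|\le\|x_{m+1}-x_m\|+\varepsilon_m,\qquad\forall\,m\ge0. \tag{1.2}$$
Its *residual* is $r_m=\|y_m-x_m\|$. The orbit is *normalized* if $\{x_0,y_0,y_1,\dots\}$ has diameter at most one.

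In 1976, Ishikawa [10] proved that bounded iterates (1.1) of a nonexpansive mapping satisfy $\|Tx_m-x_m\|\to0$ if $\inf\beta_m>0$ and $\sum\lambda_m=\infty$. In 1983, Goebel and Kirk [7] gave an inequality which yields the same conclusion for all orbits with zero errors. In 2005, Suzuki [17] allowed errors.

**Theorem 1.1.** [17] *If $0<\liminf\beta_m\le\limsup\beta_m<1$, then every orbit in a Banach space with $\varepsilon_m\to0$ satisfies $r_m\to0$.*

In 2019, Husain and Singh [9] applied Theorem 1.1 to a hybrid algorithm for a split mixed equilibrium problem and a hierarchical fixed point problem. Their theorem assumes Suzuki's condition on the weights. Their numerical example, however, uses summable viscosity parameters and the weights
$$\beta_m=\frac{2m-1}{3m^2},\qquad m\geq1, \tag{1.3}$$
which tend to zero. This raises a first question: for which weights, and in which spaces, is the lemma true?

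A second question concerns speed. For nonexpansive mappings and constant weights, Baillon and Bruck obtained the rate $O(1/\log n)$ in 1992 [1] and the rate $O(1/\sqrt n)$ in 1996 [2]. In 2014, Cominetti, Soto and Vaisman [5] proved, in every normed space, that
$$\|Tx_n-x_n\|\le \operatorname{diam}(C)\Big(\pi\sum_{m<n}\beta_m\lambda_m\Big)^{-1/2}, \tag{1.4}$$
and Bravo and Cominetti [4] showed that the constant is optimal. The proof of (1.4) compares all pairs of iterates, so it does not apply to (1.2).

Nor does it apply to the *directionally nonexpansive* mappings of Kirk [12], which are defined by
$$\|Tz-Tx\|\le\|z-x\|,\qquad\forall\,x\in C,\ z\in[x,Tx].$$
For such a mapping on a bounded set, (1.1) is an orbit with $y_m=Tx_m$ and zero errors. Kohlenbach and Leuştean [13] obtained iteration bounds for this class which are exponential in the reciprocal of the accuracy. Dinis and Pinto [6] gave a quantitative form of Theorem 1.1. We know of no matching lower bounds.

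In this paper, we answer both questions in terms of one constant $\omega(X)$. Roughly, it is the largest scale on which an arbitrarily long curve of diameter one can be almost geodesic. Theorem 3.1 gives necessary and sufficient conditions on the weights in every $X$. For example, suppose that the weights are nonincreasing and the errors are summable. If $\omega(X)=0$, the lemma holds exactly when $\sum\beta_m=\infty$. If $\omega(X)>0$, it holds exactly when $\sum\beta_m^p=\infty$ for every $p$.

For a constant weight, Theorem 3.2 identifies the coefficient of $1/\log n$ in the worst residual of a normalized orbit, and Theorem 3.3 gives the exact order in Hilbert spaces of dimension at least two and in $L^p[0,1]$, $1<p<\infty$. Theorem 3.4 relates $\omega(X)$ to the geometry of $X$. Theorems 3.5 and 3.6 show that exponential iteration bounds are unavoidable for directionally nonexpansive mappings in general normed spaces. Our counterexamples concern (1.2) and Kirk's class. They are not counterexamples to the convergence of the algorithm in [9].

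A logarithmic upper bound already follows from the inequality in [7]. The new points are the exact conditions, the dependence on the space and the lower bounds. Three earlier ideas are used. Recursive bounds attained in a supremum norm appear, for nonexpansive mappings, in [2, 4]. The closed curves in Theorem 3.4(ii) are the girth curves of [11, 16]. Finally, (1.2) may be read as a pursuit of $y_m$ by $x_m$, and the role of local geodesics in the related lion and man game is studied, through betweenness properties, in [14].

## 2. Preliminaries

This section fixes the notation and proves the two estimates on which the main results rest. We write $[a,a')=\{a,\dots,a'-1\}$ for a finite interval of indices, and
$$\lambda(I)=\sum_{i\in I}\lambda_i,\qquad \varepsilon(I)=\sum_{i\in I}\varepsilon_i,\qquad b(I)=\min_{i\in I}\beta_i,\qquad B_{a,n}=\prod_{i=a}^{n-1}\beta_i.$$
Empty products equal one. Put $d_m=y_m-x_m$. The first relation in (1.2) gives $d_{m+1}=\beta_md_m+y_{m+1}-y_m$, and hence
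$$d_n=B_{a,n}d_a+\sum_{j=a}^{n-1}B_{j+1,n}(y_{j+1}-y_j),\qquad a\le n. \tag{2.1}$$
Since $\|x_{m+1}-x_m\|=\lambda_mr_m$, every orbit satisfies
$$r_{m+1}\le r_m+\varepsilon_m. \tag{2.2}$$
All points of a normalized orbit lie in a convex set of diameter at most one. In particular, $r_m\le1$.

**Definition 2.1.** The weights are said to satisfy

(i) condition $(W_p)$, where $p\ge1$ is an integer, if for every $L>0$ there are pairwise disjoint finite intervals $I_1,I_2,\dots$ with $\lambda(I_k)\ge L$ and $\sum_k b(I_k)^p=\infty$;

(ii) condition $(U)$ if for every $L>0$ there are $N\in\mathbb N$ and $c>0$ such that any $N$ consecutive indices contain an interval $I$ with $\lambda(I)\ge L$ and $b(I)\ge c$.

**Definition 2.2.** A *$(w,\eta)$-curve* is a $1$-Lipschitz mapping $\gamma$ from a real interval into $X$ such that
$$\|\gamma(t)-\gamma(s)\|\ge|t-s|-\eta\qquad\text{whenever }|t-s|\le w.$$
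The *winding constant* $\omega(X)$ is the supremum of all $w\ge0$ such that, for all $\ell,\eta>0$, there is a $(w,\eta)$-curve $\gamma:[0,\ell]\to X$ whose image has diameter at most one. Clearly $0\le\omega(X)\le1$.

A space is *$q$-uniformly convex*, where $q\geq2$, if there is $c_0>0$ such that $c_0\|u-v\|^q\le2-\|u+v\|$ for all unit vectors $u,v$. Hilbert spaces and $L^p$, $1<p\le2$, are $2$-uniformly convex [8].

**Lemma 2.1.** *Let $X$ be a Banach space.*

(i) [11, 16] *If $X$ is not superreflexive, then for all $k\geq2$ and $\eta>0$ its unit ball contains $v_1,\dots,v_k$ such that*
$$\|v_1+\dots+v_j-v_{j+1}-\dots-v_k\|\ge k-\eta,\qquad 1\le j\le k.$$

(ii) [3] *If $X$ is superreflexive, then its ultrapowers are reflexive, and Lipschitz curves in them are differentiable almost everywhere.*

(iii) [15] *If $X$ is superreflexive, then it has an equivalent $q$-uniformly convex norm for some $q$.*

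The first estimate says that the residual must decrease when the path of $y_m$ bends.

**Lemma 2.2.** *Let $w>\omega(X)$. There are $\ell,\eta>0$, depending only on $X$ and $w$, with the following property. Suppose that a normalized orbit satisfies $r_i\ge r>0$ on $I=[a,a')$, and that $r\lambda(I)\ge\ell$. Then there is a possibly empty set $J\subseteq I$ such that $\lambda(J)\le w/r$ and*
$$r_{a'}\le r_a+\varepsilon(I)-\eta\, b(I)\prod_{i\in J}\beta_i.$$

*Proof.* Choose $\ell,\eta>0$ such that no $(w,\eta)$-curve on $[0,\ell]$ has diameter at most one. Put $t_a=0$ and $t_{i+1}=t_i+\lambda_ir_i+\varepsilon_i$ for $i\in I$. Let $\gamma$ be the piecewise affine curve with $\gamma(t_i)=y_i$. It is $1$-Lipschitz, its diameter is at most one, and $t_{a'}\ge\ell$. Hence there are $s<t\le s+w$ with
$$\|\gamma(t)-\gamma(s)\|<t-s-\eta.$$
Choose $j<n$ such that $t_j\le s<t_{j+1}$ and $t_{n-1}<t\le t_n$. Let $g$ be the step function equal to $B_{i+1,n}$ on $[t_i,t_{i+1})$, $a\le i<n$. It is nondecreasing, so $g\ge g_0:=B_{j+1,n}$ on $[s,t)$. By (2.1),
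$$d_n=B_{a,n}d_a+\int_0^{t_n}\big(g-g_0\mathbf 1_{[s,t)}\big)\gamma'+g_0\big(\gamma(t)-\gamma(s)\big).$$
Define $R_a=r_a$ and $R_{i+1}=\beta_iR_i+t_{i+1}-t_i$. Taking norms gives
$$r_n\le B_{a,n}r_a+\int_0^{t_n}g-\eta g_0=R_n-\eta g_0.$$
By induction $r_i\le R_i$, and therefore $R_{i+1}\le R_i+\varepsilon_i$. Together with (2.2), this yields $r_{a'}\le r_a+\varepsilon(I)-\eta g_0$. Finally, the set $J=\{i: j<i<n-1\}$ satisfies $r\lambda(J)\le t-s\le w$ and $g_0\ge\beta_{n-1}\prod_{i\in J}\beta_i$. □

The second estimate says that little is lost when $y_m$ follows a $(w,\eta)$-curve.

**Lemma 2.3.** *Let $\gamma$ be a $(w,\eta)$-curve, let $t_a\le\dots\le t_n$, and let $y_j=\gamma(t_j)$ for $a\le j\le n$. Suppose that $R_a\ge r_a$ and that*
$$x_{j+1}=\beta_jx_j+\lambda_jy_j,\qquad R_{j+1}=\beta_jR_j+t_{j+1}-t_j,\qquad a\le j<n.$$
*Then $r_n\le R_n$. If $t_n-t_a\le w$, then also $R_n-r_n\le\eta+2B_{a,n}R_a$.*

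*Proof.* The first assertion follows from (2.1). For $f\in X^*$ with $\|f\|\le1$, put $\eta_j=t_{j+1}-t_j-f(y_{j+1}-y_j)\ge0$. Then (2.1) gives
$$R_n-r_n\le R_n-f(d_n)\le 2B_{a,n}R_a+\sum_{j=a}^{n-1}B_{j+1,n}\eta_j. \tag{2.3}$$
If $t_n-t_a\le w$, choose $f$ with $f(y_n-y_a)=\|y_n-y_a\|$. Then $\sum_j\eta_j\le\eta$, and the second assertion follows. □

## 3. Main Results

We begin with the exact conditions on the weights.

**Theorem 3.1.** *Let $X$ be a nonzero real normed space and let $\{\beta_m\}\subset(0,1)$.*

(i) *Every orbit in $X$ with $\varepsilon_m\to0$ satisfies $r_m\to0$ if and only if $(U)$ holds.*

(ii) *Let $\omega(X)=0$. Every orbit in $X$ with $\sum\varepsilon_m<\infty$ satisfies $r_m\to0$ if and only if $(W_1)$ holds.*

(iii) *Let $\omega(X)>0$. Every orbit in $X$ with $\sum\varepsilon_m<\infty$ satisfies $r_m\to0$ if and only if $(W_p)$ holds for every $p$.*

*Assertions* (ii) *and* (iii) *remain true if only orbits with zero errors are considered.*

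*Proof.* Steps 1 and 2 prove sufficiency, and Steps 3–5 prove necessity.

**Step 1.** Let $r>0$. We show that there are $L,c>0$ and an integer $p\geq1$, with $p=1$ if $\omega(X)=0$, such that
$$r_{a'}\le r_a+\varepsilon(I)-c\,b(I)^p \tag{3.1}$$
for every normalized orbit and every $I=[a,a')$ with $\lambda(I)\ge L$ and $r_i\ge r$ on $I$.

We apply Lemma 2.2 and put $L=\ell/r$. If $\omega(X)=0$, take $w=r/2$. Then $\prod_J\beta_i\ge1-\lambda(J)\ge1/2$, as required. Otherwise take $w=2$. At most $4/r$ indices in $J$ have $\lambda_i>1/2$, and the others satisfy $\beta_i\ge4^{-\lambda_i}$. Thus $\prod_J\beta_i\ge4^{-2/r}b(I)^{4/r}$, and (3.1) holds with $p=1+\lceil4/r\rceil$.

**Step 2.** We prove sufficiency. By scaling, we may assume that the orbit is normalized.

Suppose that $\sum\varepsilon_m<\infty$. By (2.2), the nonnegative sequence $r_m+\sum_{i\ge m}\varepsilon_i$ is nonincreasing. If its limit is positive, then $r_m\ge r$ for some $r>0$ and all large $m$. By (3.1), the sequence then decreases by at least $c\,b(I)^p$ across every sufficiently late interval with $\lambda(I)\ge L$. This contradicts $(W_p)$, and proves sufficiency in (ii) and (iii).

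Suppose next that $\varepsilon_m\to0$ and $(U)$ holds. Fix $r>0$. By $(U)$, (2.2) and (3.1), there are $N$ and $c'>0$ such that
$$r_{m+N}\le\max\{r,\ r_m-c'\}+\varepsilon([m,m+N)),\qquad\forall\,m\geq0.$$
Taking upper limits gives $\limsup r_m\le r$. Hence $r_m\to0$.

**Step 3.** We show that $(U)$ is necessary in (i). It is enough to work in $\mathbb R$.

Suppose that $(U)$ fails for $L$. For each $k\ge1$, there are arbitrarily long runs of consecutive indices in which every interval $I$ with $\lambda(I)\ge L$ has $b(I)<1/k$. Passing to final parts of these runs, we obtain such runs $K_k=\{n_k,\dots,n_k+2k\}$ with $n_{k+1}>n_k+2k$.

Put $h_m=1-|m-n_k-k|/k$ on $K_k$, and $h_m=0$ outside the runs. Call $m\in K_k$ a *turn* if $m=n_k$ or $\beta_m<1/k$. Starting from $x_0=0$ and $\sigma_0=1$, define
$$y_m=x_m+\sigma_mh_m,\qquad x_{m+1}=x_m+\lambda_m\sigma_mh_m.$$
At a turn, choose $\sigma_{m+1}\in\{-1,1\}$ with $\sigma_{m+1}x_{m+1}\le0$. Otherwise put $\sigma_{m+1}=\sigma_m$.

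After each turn, the sequence $x_m$ heads for the origin, and it travels at most $L+1$ before its direction is chosen again. Hence $|x_m|\le L+1$ for all $m$. Moreover, $y_{m+1}-y_m=\sigma_{m+1}h_{m+1}-\beta_m\sigma_mh_m$. Thus $|y_{m+1}-y_m|-|x_{m+1}-x_m|$ is at most $|h_{m+1}-h_m|$, plus $2\beta_mh_m$ if $m$ is a turn. We may therefore take $\varepsilon_m=3/k$ on $K_k$ and $\varepsilon_m=0$ elsewhere. These errors tend to zero, but $r_{n_k+k}=1$ for all $k$.

**Step 4.** We describe a construction of orbits with zero errors, and use it to show that $(W_1)$ is necessary in every space.

If $\sum\lambda_m<\infty$, a constant sequence $y_m\ne x_0$ gives $r_m=B_{0,m}r_0\not\to0$. So assume that $\sum\lambda_m=\infty$ and that $(W_p)$ fails for $L$. Split the indices into consecutive blocks $I_1,I_2,\dots$ with $L\le\lambda(I_k)<L+1$, and put $b_k=b(I_k)$. Then $\sum b_k^p<\infty$.

Given $r>0$ and an index $m_1$, put $y_m=0$ for $m\le m_1$, and choose $x_0$ so that $r_{m_1}=r$. We continue in stages. A stage from $m$ to $m'$ uses a $1$-Lipschitz curve $\gamma$ with $\gamma(0)=y_m$, and sets
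$$t_m=0,\qquad t_{n+1}=t_n+\lambda_nr_n,\qquad y_{n+1}=\gamma(t_{n+1}),\qquad m\le n<m'.$$
The errors are zero, so $r_n$ is nonincreasing. Define $R_{m_1}=r$ and $R_{n+1}=\beta_nR_n+\lambda_nr_n$. Then $R_n-R_{n+1}=\lambda_n(R_n-r_n)$, and $r_n\le R_n\le r$ by Lemma 2.3.

Call $\sum_{m<n\le m'}\lambda_n(R_n-r_n)$ the *cost* of the stage. If the total cost is at most $r/2$, then $R_n\ge r/2$ for all $n\geq m_1$. Since $\sum\lambda_n=\infty$, we then also have $\liminf(R_n-r_n)=0$. Consequently,
$$\text{total cost}\le r/2\quad\Longrightarrow\quad \lim_{n\to\infty} r_n\ge r/2. \tag{3.2}$$

A *straight stage* uses the unit speed ray from $y_m$ through the origin, or any unit speed ray if $y_m=0$. Apply Lemma 2.3 with $a=m$ and $\eta=0$. Whatever its length, such a stage costs at most
$$2r\sum_{n>m}\lambda_nB_{m,n}=2r\sum_{n>m}(B_{m,n}-B_{m,n+1})\le2r\beta_m. \tag{3.3}$$

Now let $p=1$. Choose $k_0$ with $\sum_{k\ge k_0}b_k\le1/4$. In each block $I_k$, $k\ge k_0$, start a new straight stage at an index $m$ with $\beta_m=b_k$. By (3.3), the total cost is at most $r/2$. Each stage heads for the origin and has length at most $2r(L+1)$, so $\|y_n\|\le2r(L+1)$ for all $n$. By (3.2), we have obtained an orbit with $r_n\not\to0$.

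**Step 5.** We show that each $(W_p)$ is necessary when $\omega(X)>0$. We keep the notation of Step 4.

Fix $0<w<\omega(X)$ and put $r=w/((p+1)(L+1))$. The products $P_k=b_{k-1}\cdots b_{k-p}$ are summable, by the inequality of arithmetic and geometric means. Choose $k_0>p$ such that $2(L+1)\sum_{k\ge k_0}P_k\le1/4$. All stages will take place in the blocks with $k\geq k_0$.

Consider a stage from $m$ to $m'$ along a $(w,\eta)$-curve. For $m<n\le m'$ with $n\in I_k$, put $a=\max\{m,\min I_{k-p}\}$. Then $t_n-t_a\le w$ and $B_{a,n}\le B_{m,n}+P_k$. Lemma 2.3 gives
$$R_n-r_n\le\eta+2rB_{m,n}+2rP_k. \tag{3.4}$$
The last terms in (3.4), summed over all stages, contribute at most $r/4$ to the cost.

Put $\delta_i=2^{-i}/20$. Since $b_k\to0$, we can choose $m_1\geq\min I_{k_0}$ with $\beta_{m_1}\le\delta_1$. Suppose that the construction has reached an index $m_i$ with $\beta_{m_i}\le\delta_i$. Choose $m_i'>m_i$ such that $\beta_{m_i'}\le\delta_i$ and all blocks after $m_i'$ have $b_k\le\delta_{i+1}$.

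From $m_i$ to $m_i'$, follow a $(w,\eta)$-curve of diameter at most one, defined on $[0,r(m_i'-m_i)]$, with $\eta=r\delta_i/(m_i'-m_i)$. The first two terms in (3.4) contribute at most $3r\delta_i$ to the cost. At $m_i'$, start a straight stage, which costs at most $2r\delta_i$. Wherever the straight stages end, the total cost is at most
$$\frac r4+5r\sum_{i\ge1}\delta_i=\frac r2.$$

If the current straight stage were continued forever, (3.2) would give $t_n\to\infty$. Hence there is a first $n>m_i'$ with $t_n\ge\|y_{m_i'}\|$, and for this index $\|y_n\|\le r$. End the stage at an index $m_{i+1}$ of minimal weight in the block following the one containing $n$. Then $\beta_{m_{i+1}}\le\delta_{i+1}$ and $\|y_{m_{i+1}}\|\le r(2L+3)$.

This completes the induction. It gives $\|y_n\|\le1+r(2L+3)$ for all $n$, and $r_n\not\to0$ by (3.2). □

For the next two theorems, let $\beta_m=\beta$ be constant, and put
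$$\lambda=1-\beta,\qquad\kappa=\frac{\log(1/\beta)}{1-\beta}.$$
For $n\ge1$ and $\varepsilon\geq0$, let $\rho_X(n,\varepsilon)$ be the supremum of $r_n$ over all normalized orbits in $X$ with errors $\varepsilon_m=\varepsilon$.

**Theorem 3.2.** *Let $X$ be a nonzero real normed space, let $\beta\in(0,1)$ be fixed, and put $\delta=\varepsilon+1/n$. Then*
$$\rho_X(n,\varepsilon)=\frac{\kappa\,\omega(X)+o(1)}{\log(1/\delta)}\qquad\text{as }\delta\to0.$$

*Proof.* **Step 1.** We prove the upper bound. Fix $w'>w>\omega(X)$, take $\ell,\eta$ from Lemma 2.2, and put
$$r=\frac{\kappa w'}{\log(1/\delta)},\qquad N=\Big\lceil\frac{\ell}{\lambda r}\Big\rceil,\qquad c=\tfrac12\eta\beta\,\delta^{w/w'}.$$
If $\lambda(J)\le w/r$, then $\prod_J\beta=e^{-\kappa\lambda(J)}\ge\delta^{w/w'}$. Hence Lemma 2.2 and (2.2) give
$$r_{m+N}\le\max\{r,\ r_m-2c\}+N\varepsilon.$$
Since $N\delta/c\to0$, we have $N\varepsilon\le c$ and $\lfloor n/N\rfloor c\ge1$ for small $\delta$. Iterating $r_{m+N}\le\max\{r+c,\ r_m-c\}$ from $m=n-N\lfloor n/N\rfloor$, we obtain $r_n\le r+c=(1+o(1))r$. Now let $w'$ decrease to $\omega(X)$.

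**Step 2.** We give a construction for lower bounds. Let $r>0$, and let $\gamma:[0,(n+1)r]\to X$ be a $1$-Lipschitz curve of diameter at most one. Put $x_{-1}=x_0=\gamma(0)$ and
$$t_{-1}=0,\qquad t_0=r,\qquad t_{m+1}=t_m+\lambda\min\{r,\ r_m+\varepsilon\}\quad(0\le m<n).$$
Let $y_m=\gamma(t_m)$ for $-1\le m\le n$, and $y_m=y_n$ for $m>n$. This defines a normalized orbit with errors $\varepsilon$.

Define $R_m$ as in Lemma 2.3, with $R_{-1}=0$ and $\beta_{-1}=\beta$. Then $R_0=r$ and $R_m\le r$. Suppose that $R_m-r_m\le\Delta$ for $0\le m\le n$. Then $\min\{r,r_m+\varepsilon\}\ge R_m-(\Delta-\varepsilon)_+$, so $R_{m+1}\ge R_m-(\Delta-\varepsilon)_+$. Therefore
$$r_n\ge r-\Delta-n(\Delta-\varepsilon)_+. \tag{3.5}$$

**Step 3.** We prove the lower bound, which is trivial if $\omega(X)=0$. Fix $0<w'<w<\omega(X)$. In Step 2, take $r=\kappa w'/\log(1/\delta)$ and a $(w,\eta)$-curve with $\eta=\delta^{w/w'}$.

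Put $k=\lfloor(w/r-1)/\lambda\rfloor$. Apply Lemma 2.3 at the index $m$, with $a=-1$ if $m\le k$ and with $a=m-k$ otherwise. In both cases $t_m-t_a\le w$, so we may take
$$\Delta=\eta+2r\beta^k=O(\delta^{w/w'})=o(\delta r).$$
If $\varepsilon\ge\delta/2$, the last term in (3.5) vanishes for small $\delta$. Otherwise $n\le2/\delta$, and that term is $o(r)$. Thus $r_n\ge(1-o(1))r$. Now let $w'$ increase to $\omega(X)$. □

In Hilbert spaces, which are the setting of [9], the rate is polynomial.

**Theorem 3.3.** *Let $\beta\in(0,1)$ be fixed, $n\ge1$ and $0\le\varepsilon\le1$.*

(i) *If $X$ or $X^*$ is $q$-uniformly convex, then $\rho_X(n,\varepsilon)\le K(n^{-1/q}+\varepsilon^{1/(q+1)})$.*

(ii) *If $X$ contains the Euclidean plane isometrically, then $\rho_X(n,\varepsilon)\ge K^{-1}(n^{-1/2}+\varepsilon^{1/3})$.*

*Here $K>0$ does not depend on $n$ or $\varepsilon$. In particular, $n^{-1/2}+\varepsilon^{1/3}$ is the exact order in Hilbert spaces of dimension at least two and in $L^p[0,1]$, $1<p<\infty$.*

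*Proof.* (i) Let $0<r\le1$ and $N=\lceil4/(\lambda r)\rceil\le5/(\lambda r)$. Suppose first that $r_j\ge r$ for $a\le j\le a+N$. Put $u_j=d_j/r_j$, choose unit functionals $f_j$ with $f_j(u_j)=1$, and put $\theta_j=1-f_{j+1}(u_j)\geq0$. Applying $f_{j+1}$ to $d_{j+1}=\beta d_j+y_{j+1}-y_j$ gives
$$r_{j+1}\le r_j+\varepsilon-\beta r\theta_j.$$
Both $\|u_j+u_{j+1}\|$ and $\|f_j+f_{j+1}\|$ are at least $2-\theta_j$. Under either hypothesis, it follows that
$$1-f_a(u_j)\le\min\{\|u_j-u_a\|,\|f_j-f_a\|\}\le\Theta:=\sum_{i=a}^{a+N-1}(\theta_i/c_0)^{1/q}.$$
If $\Theta\le1/2$, then $f_a(x_{a+N}-x_a)\ge\lambda Nr/2\ge2$, which is impossible for a normalized orbit. So $\Theta>1/2$, and Hölder's inequality gives $\sum\theta_i\ge c_02^{-q}N^{1-q}$. Hence
$$r_{a+N}\le r_a+N\varepsilon-2c_1Nr^{q+1}$$
for a constant $c_1\in(0,\lambda/5]$ depending only on $c_0,q,\beta$.

Now assume that $\varepsilon\le c_1r^{q+1}$, so that $N\varepsilon\le r$. Using (2.2) when some $r_j<r$, we obtain for every $a$
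$$r_{a+N}\le\max\{2r,\ r_a-c_1Nr^{q+1}\}.$$
Thus, if $r_m\le4r$ for all $m\ge m_0$, then $r_m\le2r$ for all $m\ge m_0+3/(c_1r^q)$. Apply this successively to $r=2^{-2},2^{-3},\dots$. We find that $r_n\le2r$ for each such $r$ with $\varepsilon\le c_1r^{q+1}$ and $n\ge6/(c_1r^q)$. Taking the smallest such $r$, or using $r_n\le1$ if there is none, proves (i).

(ii) In Step 2 of the preceding proof, take $\gamma(t)=\frac12(\cos2t,\sin2t)$. Use (2.3) at the index $m$, with $a=-1$ and $f=\langle\gamma'(t_m),\cdot\rangle$. Here
$$\eta_j=\int_{t_j}^{t_{j+1}}\big(1-\cos2(t_m-t)\big)\,dt\le2(m-j)^2r^3.$$
Hence (3.5) holds with $\Delta=K_1r^3$, where $K_1=2\sum_{k\geq1}k^2\beta^{k-1}$. Take $r=(4K_1)^{-1/2}\max\{n^{-1/2},\varepsilon^{1/3}\}$. Then $\Delta\le r/4$, and either $\Delta\le\varepsilon$ or $n\Delta\le r/4$. Thus $r_n\ge r/2$.

For the last assertion, note that $L^p$ or its dual is $2$-uniformly convex, and that $\cos2\pi t$ and $\sin2\pi t$ span a Euclidean plane in $L^p[0,1]$. □

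Next, we relate the winding constant to the geometry of the space.

**Theorem 3.4.** *Let $X$ be a nonzero real Banach space.*

(i) *If $X$ is uniformly convex or uniformly smooth, then $\omega(X)=0$.*

(ii) *$\omega(X)=1$ if and only if $X$ is not superreflexive.*

(iii) *If $\dim X<\infty$, then $\omega(X)>0$ if and only if there are unit vectors $v_1,\dots,v_k$ and numbers $a_i>0$ such that $\sum a_iv_i=0$ and $\|v_i+v_{i+1}\|=2$ for $i<k$.*

(iv) *$\omega(\ell_\infty^k)=1-1/k$.*

*Proof.* We start with a limiting construction. Suppose that $\omega=\omega(X)>0$. For each $j$, choose an $(\omega(1-1/j),1/j)$-curve on $[0,j]$ which starts at the origin and has diameter at most one. These curves define a curve $\gamma:[0,\infty)\to\widetilde X$ in an ultrapower of $X$. Its diameter is at most one, and
$$\|\gamma(t)-\gamma(s)\|=|t-s|\qquad\text{whenever }|t-s|\le\omega. \tag{3.6}$$
The vectors $v_i=\frac2\omega\big(\gamma(i\omega/2)-\gamma((i-1)\omega/2)\big)$, $i\geq1$, satisfy
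$$\|v_i\|=1,\qquad\|v_i+v_{i+1}\|=2,\qquad\|v_i+\dots+v_j\|\le2/\omega\quad(i\le j). \tag{3.7}$$

(i) The ultrapower is strictly convex or smooth, respectively. In the first case all $v_i$ are equal. In the second case they all have the same norming functional, because a functional norming $v_i+v_{i+1}$ norms both terms. Either conclusion contradicts the last bound in (3.7).

(ii) Suppose that $X$ is superreflexive and $\omega=1$. By Lemma 2.1(ii), $\gamma$ is differentiable at some $t>1$. Let $f$ norm $\gamma(t)-\gamma(t-1)$. The function $s\mapsto f(\gamma(s)-\gamma(t-1))$ has slope one on $[t-1,t]$ and attains its maximum value one at $t$. This contradicts differentiability.

If $X$ is not superreflexive, take $v_1,\dots,v_k$ from Lemma 2.1(i). Move with the velocities $v_1,\dots,v_k,-v_1,\dots,-v_k$, each for time $1/k$, and repeat. The resulting curve is $1$-Lipschitz and has period two, so its diameter is at most one. The endpoints of any $k$ consecutive edges are at distance at least $1-\eta$. By the triangle inequality, it is a $(1-1/k,\eta)$-curve. Hence $\omega(X)=1$.

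(iii) Given such vectors, traverse the edges $a_1v_1,\dots,a_kv_k,a_kv_k,\dots,a_1v_1$ periodically at unit speed. This curve is bounded and is isometric on intervals of length $\min a_i$. Rescaling shows that $\omega(X)>0$.

Conversely, let $\omega>0$. Here $\widetilde X=X$, and the sequences satisfying (3.7) form a nonempty compact set invariant under the shift. By Birkhoff's recurrence theorem, this set contains a sequence each of whose terms is a cluster value of the sequence. Since the partial sums are bounded, a functional that is nonnegative on all its terms vanishes on all of them. By separation, the convex cone generated by the terms equals their linear span. The same is then true of $v_1,\dots,v_k$ for large $k$. Writing $-(v_1+\dots+v_k)$ as a nonnegative combination of these vectors gives the required relation.

(iv) Consider the curve with coordinates $\operatorname{dist}(t-i/k,2\mathbb Z)$, $1\le i\le k$. It has diameter one, and on every interval of length $1-1/k$ some coordinate is affine with slope $\pm1$. Hence $\omega\ge1-1/k$.

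Conversely, let $\omega>0$ and restrict the curve in (3.6) to $[0,\ell]$. Each window $[t,t+\omega]\subseteq[0,\ell]$ lies in a maximal interval on which some coordinate is affine with slope $\pm1$. Such an interval has length $s\le1$, and it accounts for a set of values of $t$ of measure $s-\omega\le s(1-\omega)$. For each coordinate these intervals have disjoint interiors. Therefore $\ell-\omega\le k\ell(1-\omega)$, and letting $\ell\to\infty$ gives $\omega\le1-1/k$. □

We now return to arbitrary weights and show that the worst orbits are generated by a single mapping. Put $\lambda_{-1}=1$, $t_{-1}=-1$, $t_0=0$, and define for $n\ge0$
$$\rho_n^*=\sum_{j=-1}^{n-1}\lambda_jB_{j+1,n}\min\{1,\ t_n-t_j\},\qquad t_{n+1}=t_n+\lambda_n\rho_n^*. \tag{3.8}$$

**Theorem 3.5.** *In every normed space, every normalized orbit with zero errors satisfies $r_n\le\rho_n^*$. Moreover, there are a closed convex set $C\subset C_0(\mathbb R)$ of diameter one, a directionally nonexpansive (not necessarily continuous) mapping $T:C\to C$ and a point $x_0\in C$ such that (1.1) satisfies $\|Tx_n-x_n\|=\rho_n^*$ for all $n$ and all weight sequences in $(0,1)$.*

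*Proof.* With $y_{-1}=x_0$, the point $x_n$ is the convex combination $\sum_{j=-1}^{n-1}\lambda_jB_{j+1,n}y_j$. If $r_i\le\rho_i^*$ for $i<n$, then $\|y_n-y_j\|\le\min\{1,t_n-t_j\}$ for $-1\le j<n$. The triangle inequality gives $r_n\le\rho_n^*$.

For the example, let $\varphi_t(s)=(1-|s-t|)_+$. These tent functions are linearly independent. Also $\|\varphi_t-\varphi_s\|_\infty=\min\{1,|t-s|\}$, and this norm is attained at the point $t$. Hence every convex combination satisfies
$$\Big\|\varphi_t-\sum_j\pi_j\varphi_{s_j}\Big\|_\infty=\sum_j\pi_j\min\{1,|t-s_j|\}. \tag{3.9}$$
Let $C'$ be the convex hull of $\{\varphi_t:t\ge-1\}$, and let $C$ be its closure. Each $z\in C'$ which is not a tent has a unique representation $z=(1-\lambda)x+\lambda\varphi_t$, where $0<\lambda<1$ and $x$ is a convex combination of tents with centers smaller than $t$. Define
$$Tz=\varphi_{t+\|z-x\|}.$$
Put $T\varphi_{-1}=\varphi_0$, and let $T$ fix all remaining points of $C$.

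If $Tx\ne x$, then $Tx=\varphi_t$, where $t$ exceeds all the centers occurring in $x$. For $z$ strictly between $x$ and $Tx$, the definition gives $\|Tz-Tx\|\le\|z-x\|$. For $z=Tx$ we have $Tz=Tx$. Thus $T$ is directionally nonexpansive. Starting from $x_0=\varphi_{-1}$, induction and (3.9) give $Tx_n=\varphi_{t_n}$ and $\|Tx_n-x_n\|=\rho_n^*$. □

Logarithmic slowness requires neither discontinuity nor infinite dimension.

**Theorem 3.6.** *Let $0<\tau\le1/40$ and $C=[-3,3]^2\times[0,1/32]\subset\ell_\infty^3$. There is a $(1+20\tau)$-Lipschitz, directionally nonexpansive mapping $T:C\to C$ such that, for every weight sequence in $(0,1)$, the iteration (1.1) from $x_0=(1,0,1/32)$ satisfies*
$$\|Tx_m-x_m\|\ge\frac{\tau}{128\log(m+2)},\qquad\forall\,m\ge0.$$
*For constant weights, $\{x_m\}$ does not converge.*

*Proof.* **Step 1.** We define the mapping. Write $x=(u,h)$ with $u=(u_1,u_2)$. Let $\chi(s)=\max\{-1,\min\{1,s\}\}$ and
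$$g_1(u)=\tfrac18\big(\chi(u_1)-u_1-\chi(u_2)\big),\qquad g_2(u)=\tfrac18\big(\chi(u_2)-u_2+\chi(u_1)\big).$$
These functions and $G=\max\{|g_1|,|g_2|\}$ are $\frac14$-Lipschitz. Moreover,
$$8G(u)\ge\min\{1,\|u\|_\infty\}. \tag{3.10}$$
This is immediate if at most one $|u_i|$ exceeds one. If both do, use $g_1$ when the signs of $u_1,u_2$ agree and $g_2$ when they differ. Put
$$\psi(s,h)=\operatorname{sgn}(s)\,h\,(1-e^{-|s|/h}),\qquad\zeta(x)=16\tau h\,e^{-G(u)/h},$$
both being zero for $h=0$, and define
$$Tx=x+D(x),\qquad D(x)=\big(\tau\psi(g_1(u),h),\ \tau\psi(g_2(u),h),\ -\zeta(x)\big).$$

The functions $\psi(s,h)$ and $he^{-|s|/h}$ are $1$-Lipschitz in each variable. Hence $D$ is Lipschitz with constant $20\tau\le1/2$. For $i=1,2$ we have $|D_i|\le\tau h$, and $u_iD_i(x)\le0$ when $|u_i|\ge2$. Also $\zeta\le h/2$. Thus $T(C)\subseteq C$. For $h>0$ and $E=e^{-G(u)/h}$,
$$\|D(x)\|=\tau h\max\{1-E,\ 16E\}\ge\tau h/2. \tag{3.11}$$

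**Step 2.** We show that $T$ is directionally nonexpansive. Points with $h=0$ are fixed. So let $h>0$, $0<t\le1$ and $z=x+tD(x)=(u',h')$. We must prove that
$$|tD_i(x)+D_i(z)-D_i(x)|\le t\|D(x)\|,\qquad i=1,2,3.$$
Since $|D_i(z)-D_i(x)|\le\frac t2\|D(x)\|$, this is clear when $|D_i(x)|\le\frac12\|D(x)\|$. In the remaining case $|D_i(x)|>\tau h/4$, and both $D_i(z)$ and the expression inside the absolute value have the sign of $D_i(x)$. It is then enough to prove that
$$|D_i(z)|-|D_i(x)|\le t\big(\|D(x)\|-|D_i(x)|\big). \tag{3.12}$$
Note that $h'=h-t\zeta(x)$, and that $g_1,g_2,G$ change by at most $t\tau h/4$ between $u$ and $u'$.

For $i=3$, we have $\zeta(x)>\tau h/4$, and hence
$$\zeta(z)\le16\tau h'e^{-G(u')/h}\le\zeta(x)\big(1-t\zeta(x)/h\big)e^{t\tau/4}\le\zeta(x).$$

For $i=1,2$, put $s=|g_i(u)|$ and $E_i=e^{-s/h}\ge E$. From $1-E_i>1/4$ we get $s/h>1/4$. Therefore
$$\partial_s\psi(s,h)=E_i,\qquad\partial_h\psi(s,h)=1-(1+s/h)e^{-s/h}\ge1-\tfrac54e^{-1/4}>\tfrac1{64}.$$
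The function $\psi$ is concave on $[0,\infty)\times(0,\infty)$, being the perspective of $1-e^{-s}$. Its tangent inequality gives
$$|D_i(z)|-|D_i(x)|\le\tau\Big(E_i\frac{t\tau h}4-\frac{16t\tau hE}{64}\Big)\le t\tau h(E_i-E).$$
Since $\|D(x)\|-|D_i(x)|\ge\tau h(E_i-E)$, (3.12) follows.

**Step 3.** We show that the iterates $x_m=(u^m,h_m)$ stay away from the axis $u=0$. The sequence $h_m$ is positive and decreasing. Put
$$H(u,h)=\sum_{i=1}^2\big(|u_i|/8-|\psi(u_i/8,h)|\big).$$
This function is nonincreasing in $h$. It is convex in $u$, with $\partial_{u_i}H=\psi(u_i/8,h)/(8h)$, and
$$\|u\|_\infty/8-h\le H(u,h)\le\|u\|_\infty/4.$$
If $\|u^m\|_\infty\le1$, then $(g_1,g_2)=(-u_2^m,u_1^m)/8$, so $(D_1,D_2)$ is orthogonal to $\nabla_uH$ at $x_m$. Hence $H(x_{m+1})\ge H(x_m)$. If $\|u^m\|_\infty>1$, then $\|u^{m+1}\|_\infty\ge3/4$, so $H(x_{m+1})\ge1/16$. Since $H(x_0)\ge1/16$, we have $H(x_m)\ge1/16$ for all $m$. Thus $\|u^m\|_\infty\ge1/4$, and (3.10) gives $G(u^m)\ge1/32$.

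**Step 4.** We estimate the residual. Put $k_m=1/(32h_m)$, so that $k_0=1$. By Step 3, $h_{m+1}\ge h_m(1-\frac12e^{-k_m})$, and hence $k_{m+1}\le k_m+k_me^{-k_m}$. It follows that
$$e^{k_{m+1}/2}\le e^{k_m/2}(1+k_me^{-k_m})\le e^{k_m/2}+1.$$
Thus $h_m\ge1/(64\log(m+2))$, and (3.11) gives the stated bound.

Finally, suppose that the weights are constant and $u^m$ converges. Then some $g_i(u^m)$ eventually has a fixed sign and modulus at least $1/64$. The increments of $u_i^m$ eventually have that sign and modulus at least $\lambda\tau(1-e^{-1/2})h_m$. This is impossible, because $\sum h_m=\infty$. □

We close the section with three consequences. The first covers the weights (1.3).

**Corollary 3.1.** *Let $\{\beta_m\}\subset(0,1)$ be nonincreasing. Every orbit in $X$ with summable errors satisfies $r_m\to0$ if and only if either $\omega(X)=0$ and $\sum\beta_m=\infty$, or $\sum\beta_m^p=\infty$ for every $p\geq1$.*

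*Proof.* Condition $(W_p)$ always implies $\sum\beta_m^p=\infty$. For nonincreasing weights the converse holds, since $\lambda_m\ge\lambda_0$ and we may use consecutive intervals of a fixed length. Now apply Theorem 3.1. □

The second characterizes superreflexivity by the speed of Suzuki's lemma.

**Corollary 3.2.** *For a nonzero real Banach space $X$ and a constant weight $\beta\in(0,1)$, the following are equivalent:*

(1) *$X$ is superreflexive.*

(2) *$\lim_{n\to\infty}\rho_X(n,0)\log n<\kappa$.*

(3) *For some equivalent norm and some $\alpha>0$, we have $\rho_X(n,0)=O(n^{-\alpha})$.*

*Proof.* Theorems 3.2 and 3.4(ii) show that (1) and (2) are equivalent. Lemma 2.1(iii) and Theorem 3.3 show that (1) implies (3). Finally, (3) gives (2) for the new norm, and superreflexivity does not depend on the choice of equivalent norm. □

The third is the counterpart of (1.4) for Kirk's class.

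**Corollary 3.3.** *Let $\{\beta_m\}\subset(0,1)$. The iteration (1.1) satisfies $\|Tx_n-x_n\|\to0$ for all directionally nonexpansive self-mappings of bounded convex subsets of normed spaces, and all starting points, if and only if $(W_p)$ holds for every $p$. For a constant weight $\beta$ and sets of diameter at most one, the largest possible residual is*
$$\rho_n^*=(1+o(1))\frac{\log(1/\beta)}{(1-\beta)\log n}.$$

*Proof.* By Theorem 3.5, $\rho_n^*$ is the largest residual both for these mappings and for normalized orbits with zero errors in $C_0(\mathbb R)$, and one orbit attains it for all $n$. The curve $t\mapsto\varphi_t$ shows that $\omega(C_0(\mathbb R))=1$. Now apply Theorems 3.1(iii) and 3.2. □

## 4. A Numerical Example

We illustrate Theorem 3.1 with the weights (1.3). They decrease to zero, with $\sum\beta_m=\infty$ and $\sum\beta_m^2<\infty$. Thus $(W_1)$ holds, while $(W_2)$ and $(U)$ fail.

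Identify $\mathbb R^2$ with $\mathbb C$. Let $x_1=0$, $y_1=1$ and $y_{m+1}=y_m+\mathrm i^m$, so that $y_m$ visits the vertices of the unit square in turn. Define $x_{m+1}=\beta_mx_m+\lambda_my_m$. Then $d_m=\mathrm i^{m-1}(\xi_m-\mathrm i\nu_m)$, where
$$\xi_1=1,\qquad\nu_1=0,\qquad\xi_{m+1}=1-\beta_m\nu_m,\qquad\nu_{m+1}=\beta_m\xi_m.$$
These numbers lie in $[0,1]$, so $\xi_m=1+O(m^{-2})$ and $\nu_m=\beta_m+O(m^{-2})$. In both the Euclidean norm and the $\ell_1$ norm, $r_m\to1$, and the smallest admissible error is $\varepsilon_m=(1-\lambda_mr_m)_+$.

TABLE 1. The same orbit measured in two norms

| $m$ | $r_m$ (Euclidean) | $\varepsilon_m$ (Euclidean) | $r_m$ ($\ell_1$) | $\varepsilon_m$ ($\ell_1$) |
|---|---|---|---|---|
| 1 | 1.0000 | 0.3333 | 1.0000 | 0.3333 |
| 2 | 1.0541 | 0.2094 | 1.3333 | 0.0000 |
| 3 | 0.9501 | 0.2258 | 1.1667 | 0.0494 |
| 4 | 0.9687 | 0.1726 | 1.1235 | 0.0404 |
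| 5 | 0.9851 | 0.1331 | 1.1143 | 0.0194 |
| 10 | 0.9970 | 0.0661 | 1.0641 | 0.0033 |

In the Euclidean norm, $\varepsilon_m=\beta_m+O(m^{-2})\to0$. Hence Theorem 1.1 does not extend to the weights (1.3), even in a Hilbert space. These errors are not summable, in agreement with Theorem 3.1(ii).

In the $\ell_1$ norm, $r_m=1+\beta_m+O(m^{-2})$, so $\varepsilon_m=O(m^{-2})$. Here the lemma fails even with summable errors. This agrees with Theorem 3.1(iii), since $\ell_1^2$ is isometric to $\ell_\infty^2$ and has winding constant $1/2$.

## 5. Conclusion

For every nonzero real normed space, we found all weight sequences in $(0,1)$ for which Suzuki's lemma holds with vanishing errors, and all those for which it holds with summable errors. The first class does not depend on the space. The second depends only on whether the winding constant is zero. For constant weights, the same constant gives the exact coefficient in the logarithmic worst-case estimate, and among Banach spaces this coefficient is largest precisely in those that are not superreflexive. Logarithmic rates occur for directionally nonexpansive mappings, including Lipschitz mappings in $\ell_\infty^3$. Thus a polynomial rate such as (1.4) cannot be derived in general normed spaces from (1.2) alone.
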